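\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Optimal Density of Infinite Constellations, from Fixed Error Probability to Beyond the Critical Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ingber, Zamir and Feder determined the largest normalized log density of an $n$-dimensional infinite constellation in Gaussian noise to within $O(1/n)$, for a fixed error probability $\eps$. We determine it to within $o(1/n)$, uniformly over all $\eps\ge e^{-nE}$, for any fixed $E<\frac12\log\frac\pi2$. This range extends past the critical exponent $\frac12\log\frac e2$, beyond which the sphere bound is exponentially loose. When $\frac1n\log\frac1\eps$ stays in a compact set strictly between these two exponents, we give a closed formula with an exponentially small remainder. Equivalently, at a fixed volume-to-noise ratio $2<\mu<2\pi/e$, the optimal error probability is $\frac12\binom{n}{n/2}(e\mu)^{-n/2}$ up to a factor $1+O(e^{-cn})$. For $\mu$ in a short interval above $2$ we also find the leading term of this remainder. The converses hold for all constellations, and lattices attain them.
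\end{abstract}

\section{Introduction}

An infinite constellation (IC) is a discrete subset of $\R^n$, used as a code against white Gaussian noise of variance $\sigma^2$. If it has $\gamma$ points per unit volume, its normalized log density (NLD) is $\delta=\frac1n\log\gamma$. Poltyrev \cite{Pol} showed that the capacity of this model is $\delta^*=\frac12\log\frac1{2\pi e\sigma^2}$. Let $\delta_\eps(n)$ be the largest NLD compatible with error probability $\eps$. Ingber, Zamir and Feder \cite{IZF} proved that, for fixed $\eps$,
\begin{equation}\label{eq:IZF}
\delta_\eps(n)=\delta^*-\sqrt{\frac1{2n}}\,Q^{-1}(\eps)+\frac{\log n}{2n}+O\Big(\frac1n\Big),
\end{equation}
where $Q$ is the standard Gaussian tail.

Their converse is the sphere bound $P_e^{SB}$. Its gap to their achievability bound depends on the volume-to-noise ratio $\mu=e^{2(\delta^*-\delta)}$. The gap in error probability is a constant factor for $1<\mu<2$. It is of order $\sqrt n$ at the critical NLD, where $\mu=2$, and it is exponential for $\mu>2$. In this paper we close the gap for all $\mu<2\pi/e$. The error exponents at $\mu=2$ and $\mu=2\pi/e$ are
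\[
E_{cr}=\tfrac12\log\tfrac e2\approx0.1534,\qquad E^*=\tfrac12\log\tfrac\pi2\approx0.2258 .
\]

The results are expressed through the error probability of a Poisson constellation and its union bound:
\begin{equation}\label{eq:RC}
P_e^{RC}(n,\delta)=1-\EE\, e^{-\gamma V_n\|\bZ\|^n},\qquad
P_e^{UB}(n,\delta)=\gamma V_n\EE\|\bZ\|^n=\frac12\binom n{n/2}(e\mu)^{-n/2}.
\end{equation}
Here $\bZ$ is the noise, $V_n$ is the volume of the unit ball, and $\binom n{n/2}=n!/\Gamma(n/2+1)^2$. Let $\delta^{RC}_\eps(n)$ be the solution of $P_e^{RC}(n,\delta)=\eps$.

\subsection{Asymptotic Analysis: Given Error Probability}

Our main result is Theorem~\ref{thm:main}. For fixed $E_{cr}<E_1\le E_2<E^*$ it gives
\begin{align}
\delta_\eps(n)&=\delta^*+\frac12+\frac1n\log\frac{2\eps}{\binom n{n/2}}+O(e^{-cn})&&\text{uniformly for }e^{-nE_2}\le\eps\le e^{-nE_1},\label{eq:main1}\\
\delta_\eps(n)&=\delta_\eps^{RC}(n)+o(1/n)&&\text{uniformly for }e^{-nE_2}\le\eps<1.\label{eq:main2}
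\end{align}
The second formula covers the whole transition through the critical NLD. For fixed $\eps$ and $q=Q^{-1}(\eps)$, it sharpens \eqref{eq:IZF} to
\begin{equation}\label{eq:main3}
\delta_\eps(n)=\delta^*-\frac{q}{\sqrt{2n}}+\frac{\log(\pi n)}{2n}+\frac1n\Big(\frac{q^2+2}6-\gamma_{\rm E}\Big)+o\Big(\frac1n\Big),
\end{equation}
where $\gamma_{\rm E}$ is Euler's constant.

\subsection{Asymptotic Analysis: Fixed NLD}

Let $P_e(n,\delta)$ be the optimal error probability. For fixed $2<\mu<2\pi/e$, Theorem~\ref{thm:NLD} gives $P_e(n,\delta)=(1+O(e^{-cn}))P_e^{UB}$. For fixed $2<\mu<2+c_0$, with $c_0$ a small absolute constant, it also identifies the exponentially smaller second term:
\[
P_e(n,\delta)=P_e^{UB}(n,\delta)+\big(\Gamma(2-\mu)+o(1)\big)P_e^{SB}(n,\delta).
\]

\subsection{New Converse Bounds}

Two converses replace the sphere bound. Theorem~\ref{thm:cover} says that equal balls cannot cover space appreciably better than random balls, even at a slightly exponentially small density. Theorem~\ref{thm:UB} says that, at a finite error exponent above $E_{cr}$, the union bound of any periodic IC is exponentially accurate after a negligible expurgation. This reduces the problem to minimizing a pair energy, which we do by linear programming.

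Sections~\ref{sec:def} and~\ref{sec:prev} contain definitions and earlier results. Section~\ref{sec:bounds} derives the bounds, and Sections~\ref{sec:NLD} and~\ref{sec:eps} derive the asymptotics. Three technical lemmas are proved in the appendices.

\section{Definitions}\label{sec:def}

\subsection{Notation}

We scale so that $\sigma=1$. The letters $c,C$ denote positive constants that may change from line to line and depend only on parameters declared fixed. The dimension is always sufficiently large.

As in \cite{IZF}, the density and the average maximum likelihood error probability $P_e(\cS)$ of an IC $\cS$ are upper limits over growing centered cubes. $P_e(n,\delta)$ is the infimum of $P_e(\cS)$ at NLD $\delta$, and $\delta_\eps(n)$ is the supremum of the NLD subject to $P_e(\cS)\le\eps$. The effective radius is defined by $\gamma V_nr_{\rm eff}^n=1$, and $P_e^{SB}=\Pr\{\|\bZ\|>r_{\rm eff}\}$. By Stirling's formula,
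\[
\rho\triangleq r_{\rm eff}^2/n=\mu\,(1+O(n^{-1}\log n)).
\]

An IC is \emph{periodic} if it is a finite union of cosets of a lattice. We then write $\EE_x$ for the average over the points of one period, and define its union bound by
\[
\UB(\cS)=\EE_x\sum_{x'\ne x}Q(\|x-x'\|/2).
\]

The infimum $P_e(n,\delta)$ may be taken over periodic ICs, by the regularization argument of \cite{IZF}. Indeed, take the points of an IC in a cube of side $L$, along a sequence that realizes its density, and repeat them with period $L+2\sqrt L$. The error probability of each point grows by at most $\Pr\{\|\bZ\|\ge\sqrt L\}$. A rescaling by $1+o(1)$ restores the density and changes the error probability by $o(1)$ as $L\to\infty$.

\subsection{Error Probability and Covering}

For a periodic IC, let $U(r)$ be the fraction of space left uncovered by the balls of radius $r$ around its points. The density of these balls is $t=\gamma V_nr^n$. If the noise is uniform in a ball of radius $r$, nearest-point decoding succeeds with probability $(1-U(r))/t$. The Gaussian vector $\bZ$ is uniform in a ball of random radius $R\sim\chi_{n+2}$. Hence, with $T=\gamma V_nR^n$,
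\begin{equation}\label{eq:mix}
\begin{aligned}
P_e(\cS)&=\EE\frac{U(R)-1+T}{T},& P_e^{RC}&=\EE\frac{e^{-T}-1+T}T,\\
P_e^{UB}&=\EE\frac T2,& P_e^{SB}&=\EE\Big(1-\frac1T\Big)_+.
\end{aligned}
\end{equation}
Fubini's theorem also gives $P_e^{UB}=\gamma\int_{\R^n}Q(\|x\|/2)\,dx$.

\section{Previous Results}\label{sec:prev}

\subsection{Fixed Error Probability}

Poisson constellations were studied by Anantharam and Baccelli \cite{AB}. For the power constrained channel, Taricco \cite{Tar} shows that random spherical codes come within $\gamma_{\rm E}+o(1)$ nats of the cone-packing converse; see also \cite{Zla} for the high-SNR limit. That paper leaves the optimal constant open, and reports a draft that lowers the equal-energy converse by $0.0529$ nats. The achievability half of \eqref{eq:main3} is the analog of Taricco's computation.

\subsection{Below the Critical Rate}

For the power constrained channel, Barg and McGregor \cite{BM} and Burnashev \cite{Bur} showed that the random coding \emph{exponent} is exact on an interval below the critical rate. At high SNR, Burnashev's interval has length about $0.0687$ nats. We follow their general plan: compare the error probability with the union bound, and then apply linear programming. Our interval has length $\frac12\log\frac\pi e\approx0.0724$ nats, and on it we obtain the error probability itself with exponentially small relative error.

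Cohn and de Courcy-Ireland \cite{CdCI} showed that random lattices minimize Gaussian pair energy up to a factor $1+o(1)$, in a range corresponding to $\mu<16/e^2$. The constant $2\pi/e$ comes from OpenAI's determination of the exponential rate of the Cohn--Elkies sphere packing bound \cite{OAI}. Appendix~\ref{app:LP} adapts their idea of modifying the Mellin transform of a Gaussian, and its polynomial multiplier is a discrete version of theirs.

\subsection{Tools}

Besides standard properties of special functions, we use the following facts.
\begin{itemize}
\item For a Haar-random lattice of density $1$, the mean number of nonzero points in a Borel set is the volume of the set \cite{Sie}. For origin-symmetric sets of fixed volume $2t$, the number of pairs $\pm x$ converges in law to Poisson$(t)$ as $n\to\infty$ \cite{Rog}.
\item Jointly Gaussian variables with nonnegative correlations satisfy $\Pr\{X_i\le a_i\ \forall i\}\ge\prod_i\Pr\{X_i\le a_i\}$ (Slepian \cite{Sle}).
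\item A density on $\R^n$ with finite variance and Fisher information $J$ has entropy at least $\frac n2\log(2\pi en/J)$ (Stam \cite{Sta}).
\item Gegenbauer polynomials normalized by $G_l(1)=1$ satisfy Tur\'an's inequality $G_l^2\ge G_{l-1}G_{l+1}$ on $[-1,1]$ \cite{Sze}.
\item If $F$ is continuous, integrable and positive definite, then every periodic IC satisfies $\EE_x\sum_{x'\ne x}F(x-x')\ge\gamma\int F-F(0)$ (Cohn and Kumar; see \cite[Prop.~2.2]{CdCI}).
\end{itemize}

\section{Bounds for Finite Dimensional ICs}\label{sec:bounds}

\subsection{A Covering Bound}

\begin{theorem}\label{thm:cover}
There are absolute constants $c_1,\theta\in(0,\frac12)$ and a sequence $\eta_n\to0$ such that every periodic IC satisfies
\[
U(r)\ge e^{-t}-\eta_n\min(1,t^{2+\theta})\qquad\text{whenever }t=\gamma V_nr^n\ge e^{-c_1n}.
\]
\end{theorem}

In the spirit of the Elias bound, we examine the balls on a small random sphere. Rescale so that $r=\sqrt n$. Let $\beta>0$ be small, and let $a$ be large in terms of $\beta$, with $a^2\le\beta n$. Take $y$ uniform in a period cell and, independently, $\Theta$ uniform on the unit sphere. Let $N$ count the balls that contain $y+a\Theta$. Then
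\[
U=\Pr\{N=0\}=1-t+\EE(N-1)_+.
\]

Call a point $x_i$ of the IC \emph{typical} if $\big|\|x_i-y\|^2-n-a^2\big|\le\beta a^2$. Its ball contains $y+a\Theta$ exactly when $\Theta$ lies in the cap $\ip\Theta{e_i}>h_i$, where
\[
e_i=\frac{x_i-y}{\|x_i-y\|},\qquad h_i=\frac{\|x_i-y\|^2+a^2-n}{2a\|x_i-y\|},\qquad|\sqrt n\,h_i-a|\le2\beta a .
\]
Let $p_i$ and $p_{ij}$ be the measures of these caps and of their pairwise intersections. We have
\begin{gather}
\Pr\{\ip\Theta v>h\}\le e^{-nh^2/(2\|v\|^2)}\quad(h>0),\label{eq:cap0}\\
p_i=e^{-a^2/2+O(\beta a^2)},\qquad p_{ij}\ge e^{-a^2/(1+\alpha)-O(\beta a^2)}\quad\text{if }\ip{e_i}{e_j}\ge\alpha,\ \alpha\in[0,\tfrac12],\label{eq:cap1}
\end{gather}
with absolute implied constants. The first bound is standard. For \eqref{eq:cap1}, integrate the density of one or two projections of $\sqrt n\,\Theta$ over a unit interval or square. At cosine $\alpha$, the density of two projections is proportional to $\big(1-\frac{s^2+s'^2-2\alpha ss'}{n(1-\alpha^2)}\big)_+^{(n-4)/2}$, and $p_{ij}$ increases with the cosine.

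Let $\Sigma=\Sigma(y)$ be the sum of $p_i$ over the typical points. Then
\begin{equation}\label{eq:typ}
t(1-e^{-ca^2})\le\EE\Sigma\le t,\qquad c=c(\beta).
\end{equation}
Indeed, averaged over the balls containing $y+a\Theta$, the vector $x_i-y$ has the law of $w+a\Theta$, with $w$ uniform in the ball of radius $\sqrt n$. Moreover, $\Pr\{n-\|w\|^2>s\}\le e^{-s/2}$ and $\Pr\{|\ip w\Theta|>s\}\le2e^{-s^2/2}$.

\begin{lem}\label{lem:caps}
If $\beta$ is a sufficiently small absolute constant, every family of typical caps with $\sum_ip_i=s$ satisfies
\[
\sum_{i\ne j}p_{ij}\ge(1-e^{-ca^2})s^2-e^{a^2/1000}\,s\max_ip_i .
\]
\end{lem}
\begin{IEEEproof}Appendix~\ref{app:caps}.\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cover}]
\emph{Small $t$.} Fix a sufficiently small $\beta$, and define $a$ by $t=e^{-0.475a^2}$. This choice is admissible for $e^{-c_1n}\le t\le t_0$, with absolute constants $c_1,t_0>0$. Consider a family of typical caps of total measure $s\le5t$, and let $N'$ count those containing $\Theta$. We claim that
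\begin{equation}\label{eq:fam}
\EE_\Theta(N'-1)_+\ge s^2/2-t^2e^{-ca^2}.
\end{equation}
If some cosine $\ip{e_i}{e_j}$ with $i\ne j$ exceeds $0.1$, then $p_{ij}\ge e^{-0.92a^2}\ge s^2/2$, and the claim holds. Otherwise, \eqref{eq:cap0} with $v=e_i+e_j+e_l$ bounds each triple intersection by $e^{-1.2a^2}$. There are at most $e^{0.03a^2}$ caps, so these intersections have total measure at most $t^2e^{-0.16a^2}$. Also $\max p_i\le te^{-0.02a^2}$. Now \eqref{eq:fam} follows from Lemma~\ref{lem:caps} and $(N'-1)_+\ge\binom{N'}2-\binom{N'}3$.

If $\Sigma\le5t$, apply \eqref{eq:fam} and $\Sigma^2/2\ge t\Sigma-t^2/2$. If $\Sigma>5t$, split the caps into families with $2t\le s\le5t$, for which $s^2/2\ge ts$, and use the superadditivity of $(N-1)_+$. In both cases
\[
\EE_\Theta(N-1)_+\ge t\Sigma-t^2/2-(t\Sigma+t^2)e^{-ca^2}.
\]
Average over $y$ and use \eqref{eq:typ}. After decreasing $t_0$, we obtain for some $\theta>0$
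\begin{equation}\label{eq:small}
U\ge1-t+t^2/2-t^{2+2\theta}\ge e^{-t}-t^{2+2\theta}\qquad(e^{-c_1n}\le t\le t_0).
\end{equation}

\emph{Bounded $t$.} Consider any sequence of ICs with $n\to\infty$ and $t$ bounded, and fix $\xi\in(0,1)$. We first show that a uniform point has probability $o(1)$ of lying in two balls whose centers are at squared distance at least $2(1+\xi)r^2$.

Fix $\beta$ small in terms of $\xi$, and fix $a$. Two such centers, if typical, have $\ip{e_i}{e_j}\le-\xi/2$. By \eqref{eq:cap0} with $v=e_i+e_j$ and by \eqref{eq:cap1}, $p_{ij}\le e^{-\xi a^2/4}p_ip_j$. Separating atypical centers and the event $\Sigma>K$, we bound the probability in question by
\[
te^{-ca^2}+t/K+K^2e^{-\xi a^2/4}.
\]
Let $a\to\infty$ and then $K\to\infty$.

Now fix $\beta$ and $a$ afresh. Typical points lie within distance $\sqrt{n+2a^2}$ of $y$, and balls of this radius have density at most $te^{a^2}$. So the number of typical points is bounded in probability. By the preceding claim, applied at this radius, their pairwise cosines are at least $-o(1)$ with probability $1-o(1)$. Boundedly many projections of $\sqrt n\,\Theta$ are asymptotically jointly Gaussian. By compactness of the set of Gram matrices and Slepian's inequality, $\Theta$ avoids all typical caps with probability at least $\EE\prod_i(1-p_i)-o(1)$. Jensen's inequality and \eqref{eq:typ} give
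\[
U\ge\exp\big(-(1+e^{-ca^2})t\big)-te^{-ca^2}-o(1).
\]
Letting $a\to\infty$ yields $U\ge e^{-t}-o(1)$. This is trivial when $t\to\infty$, so it holds uniformly in $t$ and in the IC. Together with \eqref{eq:small}, it proves the theorem.
\end{IEEEproof}

\subsection{A Converse to the Union Bound}

\begin{theorem}\label{thm:UB}
Fix $\eta>0$, and let $e^{-n/\eta}\le\eps\le e^{-n(E_{cr}+\eta)}$. Every periodic IC $\cS$ with $P_e(\cS)\le\eps$ has a periodic subset $\cS'$, containing a fraction at least $1-e^{-cn}$ of its points, such that
\[
\UB(\cS')\le(1+e^{-cn})\,\eps .
\]
If $\cS$ is a lattice, one can take $\cS'=\cS$.
\end{theorem}

Let $\phi_x$ be the standard Gaussian density centered at $x$. Let $p_x=\phi_x/\sum_{x'}\phi_{x'}$ be the posterior probability of $x$, and put $e(x)=\int\phi_x(1-p_x)$. Since $1-\sum_xp_x^2\le2(1-\max_xp_x)$, we have $\EE_xe(x)\le2P_e(\cS)$. The next lemma is where the critical exponent enters.

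\begin{lem}\label{lem:post}
Let $\eta,\eps$ be as in Theorem~\ref{thm:UB}. Suppose that a periodic IC has $\EE_xe(x)\le3\eps$, and $e(x)\le e^{-n(E_{cr}+\eta/2)}$ for all $x$. Then its minimum distance is at least $\sqrt n$, and a ball of radius $s$ contains at most $e^{2s\sqrt n}$ of its points. Moreover, for some $\omega=\omega(\eta)>0$,
\begin{equation}\label{eq:post}
\EE_x\sum_{x'\ne x}\int_{\{\phi_{x'}\ge\phi_x\}}\phi_x\,p_x^{-2\omega}\,dy\le C\eps .
\end{equation}
\end{lem}
\begin{IEEEproof}Appendix~\ref{app:post}.\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:UB}]
Delete the points with $e(x)>e^{-n(E_{cr}+\eta/2)}$. They form a fraction at most $2e^{-n\eta/2}$. Deletion decreases each remaining $e(x)$, so Lemma~\ref{lem:post} applies to the resulting IC $\cS_1$. From now on, posteriors refer to $\cS_1$.

Put $u(x)=\sum_{x'\in\cS_1\setminus\{x\}}e^{-\|x-x'\|^2/8}$. By \eqref{eq:post}, $\UB(\cS_1)\le C\eps$. We have $e^{-d^2/8}\le CnQ(d/2)$ for $d\le n$, and by the counting bound the distances $d>n$ contribute less than $\eps$ to $u(x)$. Thus $\EE_xu(x)\le Cn\eps$. Delete the points with $u(x)>e^{-n/10}$ to obtain $\cS'$. Since $E_{cr}>0.15$, this again removes an exponentially small fraction. In a lattice all points are equivalent, so none is removed. In every case $P_e(\cS')\le(1+e^{-cn})\eps$.

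On triples $(x,x',y)$ with $x\ne x'$ in $\cS'$, let $\nu$ be the measure $\phi_x(y)1\{\phi_{x'}(y)\ge\phi_x(y)\}\,dy$, averaged over $x$ and summed over $x'$. Its total mass is $\UB(\cS')\le C\eps$. Call a triple \emph{redundant} if some third point $x''\in\cS'$ has $\phi_{x''}(y)\ge\phi_x(y)$. For given $x$, the nonredundant triples describe disjoint error events. It therefore suffices to show that the redundant triples have mass at most $e^{-cn}\eps$.

Write $x'-x=d\,e$ with $\|e\|=1$, and $y=x+(d/2+\xi)e+z$ with $z\perp e$. Given the pair, $z$ is standard Gaussian under $\nu$ and independent of $\xi\ge0$, and $\Pr\{\xi>s\}\le e^{-sd/2}$. We discard two sets of triples.
\begin{itemize}
\item Those with $\xi d>n/200$. Their mass is at most $C\eps e^{-n/400}$.
\item Those for which some third point has $\|x-x''\|^2+\|x'-x''\|^2-d^2<0.08n$. Since $Q(d/2)\le e^{-d^2/8}$, summing over $x''$ bounds their mass by $e^{0.01n}\EE_{x''}u(x'')^2\le Cn\eps e^{-0.09n}$.
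\end{itemize}

Let $A$ be the set of remaining redundant triples. For a third point, put $w=x''-x$. Then
\[
\log\frac{\phi_{x''}(y)}{\phi_x(y)}=\ip zw-h,\qquad h=h_0-\xi\ip ew,\qquad h_0=\frac{\|w\|^2-d\ip ew}2\ge\frac n{50}.
\]
If $\ip ew\le2d$, then $\xi\ip ew\le n/100$. Otherwise $h_0\ge d\ip ew/2$, and $\xi\ip ew\le2\xi h_0/d\le h_0/100$ because $d^2\ge n$. In both cases $h\ge n/100$.

For $0<s\le0.1$, the dilation $z\mapsto(1+s)z$ therefore maps $A$ into the set $D=\{p_x\le e^{-sn/100}\}$. By \eqref{eq:post}, $\nu(D)\le C\eps e^{-\omega sn/50}$. The likelihood ratio of the dilated Gaussian to the standard one has second moment $(1-(2s+s^2)^2)^{-(n-1)/2}\le e^{3s^2n}$. By Cauchy--Schwarz,
\[
\nu(A)\le C\eps\exp\big(-\omega sn/100+3s^2n/2\big).
\]
The choice $s=\omega/300$ completes the proof.
\end{IEEEproof}

\subsection{The Smallest Possible Union Bound}

Define $\cH_k$ by requiring that the Fourier transform of $f(\pi\|x\|^2)$ on $\R^{2k}$ be $(\cH_kf)(\pi\|\xi\|^2)$. The normalization is such that $\cH_k$ fixes $e^{-u}$.

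\begin{lem}\label{lem:LP}
Fix $0<E<E^*$, and let $k=n/2$. There is a continuous $f$ on $[0,\infty)$, with $f$ and $\cH_kf$ both $O(u^{-k-1})$ at infinity, such that
\[
f(u)\le e^{-u},\qquad\cH_kf\ge0,\qquad\cH_kf(0)\ge1-e^{-cn},\qquad f(0)\le e^{-nE}.
\]
\end{lem}
\begin{IEEEproof}Appendix~\ref{app:LP}.\end{IEEEproof}

\begin{cor}\label{cor:below}
Fix $E_{cr}<E_1\le E_2<E^*$. If $e^{-nE_2}\le\eps\le e^{-nE_1}$ and $P_e(n,\delta)\le\eps$, then $P_e^{UB}(n,\delta)\le(1+e^{-cn})\eps$.
\end{cor}
\begin{IEEEproof}
Take $E\in(E_2,E^*)$. For a periodic IC of density $\gamma'$ and any $\alpha>0$, the Cohn--Kumar bound with $F(x)=f(\alpha\|x\|^2)$ gives
\[
\EE_x\sum_{x'\ne x}e^{-\alpha\|x-x'\|^2}\ge(1-e^{-cn})\gamma'\int e^{-\alpha\|x\|^2}dx-e^{-nE}.
\]
Integrating by Craig's formula $Q(d/2)=\frac1\pi\int_0^{\pi/2}e^{-d^2/(8\sin^2s)}ds$ shows that its union bound is at least $(1-e^{-cn})(\gamma'/\gamma)P_e^{UB}(n,\delta)-e^{-nE}$.

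Now take periodic ICs of NLD $\delta$ with error probability at most $\eps'$, where $\eps'\downarrow\eps$. Apply the last bound to the subsets given by Theorem~\ref{thm:UB}, and use $e^{-nE}\le e^{-cn}\eps$.
\end{IEEEproof}

\subsection{Achievability by Lattices}

Put $\Delta=\EE\min(T^{1+\theta},T^{-1})$, with $\theta$ as in Theorem~\ref{thm:cover}.

\begin{lem}\label{lem:ach}
For every $\delta$, some lattice of NLD $\delta$ has error probability at most $\min\{P_e^{UB},\,P_e^{RC}+o(1)\Delta\}$. The $o(1)$ is uniform in $\delta$.
\end{lem}
\begin{IEEEproof}
A vector $z$ lies in the Voronoi cell of the origin exactly when the open ball with center $z$ and radius $\|z\|$ contains no lattice point. Let $S_n(s)$ be the probability of this event for a random lattice, where $s=\gamma V_n\|z\|^n$. The mean uncovered fraction is $\bar U=1-\int_0^tS_n(s)\,ds$.

Siegel's theorem gives $S_n(s)\ge1-s$, so $\bar U\le1-t+t^2/2\le e^{-t}+t^3/6$. The ball is disjoint from its negative, so Rogers' theorem gives $S_n(s)\to e^{-s}$. By monotonicity, $\bar U\to e^{-t}$ uniformly in $t$. Hence $\bar U\le e^{-t}+o(1)\min(1,t^{2+\theta})$. Substitute the first and last bounds on $\bar U$ into \eqref{eq:mix}.
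\end{IEEEproof}

\section{Asymptotics at Fixed NLD}\label{sec:NLD}

\begin{lem}\label{lem:above}
There is an absolute constant $c_0\in(0,\theta)$ such that $P_e(n,\delta)\ge P_e^{RC}-o(1)\Delta$, uniformly for $\rho\le2+c_0$.
\end{lem}
\begin{IEEEproof}
In \eqref{eq:mix}, use Theorem~\ref{thm:cover} for $t\ge e^{-c_1n}$ and $U\ge1-t$ otherwise. This gives
\[
P_e(n,\delta)\ge P_e^{RC}-\eta_n\Delta-\EE\big[T;\,T<e^{-c_1n}\big].
\]
The density of $\log T$ is
\begin{equation}\label{eq:dens}
\varphi(\tau)=\varphi(0)\exp\Big(\big(1+\tfrac2n\big)\tau-\tfrac{n\rho}2\big(e^{2\tau/n}-1\big)\Big).
\end{equation}
In particular $\Delta\ge c\varphi(0)$. For $\tau\le-c_1n$ we have $\frac n2(1-e^{2\tau/n})\le(1-c_1/2)|\tau|$. If $c_0\le c_1/2$, it follows that $e^\tau\varphi(\tau)\le\varphi(0)e^{-c_1|\tau|/2}$ in this range. So the last expectation is $o(\Delta)$.
\end{IEEEproof}

\begin{theorem}\label{thm:NLD}
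Fix $\mu$. If $2<\mu<2\pi/e$, then
\[
(1-e^{-cn})P_e^{UB}\le P_e(n,\delta)\le P_e^{UB}.
\]
If $1<\mu<2+c_0$, then $P_e(n,\delta)=P_e^{RC}+o(P_e^{SB})$, and consequently
\[
P_e(n,\delta)=\begin{cases}
(\Gamma(2-\mu)+o(1))P_e^{SB},&1<\mu<2,\\
(\frac12+o(1))P_e^{UB},&\mu=2,\\
P_e^{UB}+(\Gamma(2-\mu)+o(1))P_e^{SB},&2<\mu<2+c_0.
\end{cases}
\]
The same statements hold for the best lattice.
\end{theorem}
\begin{IEEEproof}
For $2<\mu<2\pi/e$, the exponent $\frac12\log(e\mu/4)$ of $P_e^{UB}$ lies in $(E_{cr},E^*)$. The first claim follows from Corollary~\ref{cor:below} and Lemma~\ref{lem:ach}.

By \eqref{eq:dens}, $\varphi(\tau)/\varphi(0)$ tends to $e^{(1-\mu)\tau}$ and is at most $e^{(1+2/n-\rho)\tau}$. For $1<\mu<2+c_0$, dominated convergence gives $\Delta=O(\varphi(0))$ and $P_e^{SB}\sim\varphi(0)/(\mu(\mu-1))$. Lemmas~\ref{lem:ach} and~\ref{lem:above} now give the second claim. In the same way,
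\begin{align*}
P_e^{RC}/\varphi(0)&\to\int_0^\infty(e^{-t}-1+t)\,t^{-\mu-1}dt=\Gamma(-\mu)&&(1<\mu<2),\\
(P_e^{RC}-P_e^{UB})/\varphi(0)&\to\int_0^\infty(e^{-t}-1+t-t^2/2)\,t^{-\mu-1}dt=\Gamma(-\mu)&&(2<\mu<3),
\end{align*}
and $\mu(\mu-1)\Gamma(-\mu)=\Gamma(2-\mu)$.

For $\mu=2$, weight the law of $R$ by $T/\EE T$. Then $R^2\sim\chi^2_{2n+2}$, and $n^{-1/2}\log T$ tends to a centered nondegenerate Gaussian. By \eqref{eq:mix}, $P_e^{RC}/P_e^{UB}\to\frac12$ and $P_e^{SB}/P_e^{UB}\to0$.
\end{IEEEproof}

\section{Asymptotics for a Given Error Probability}\label{sec:eps}

\begin{theorem}\label{thm:main}
Fix $E_{cr}<E_1\le E_2<E^*$. Then \eqref{eq:main1} holds uniformly for $e^{-nE_2}\le\eps\le e^{-nE_1}$, and \eqref{eq:main2} holds uniformly for $e^{-nE_2}\le\eps<1$. For fixed $\eps\in(0,1)$, \eqref{eq:main3} holds. All three statements remain true if only lattices are allowed, and hence also for the maximal error probability.
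\end{theorem}
\begin{IEEEproof}
The main term of \eqref{eq:main1} is the solution of $P_e^{UB}(n,\delta)=\eps$, and $P_e^{UB}$ is proportional to $e^{n\delta}$. So Lemma~\ref{lem:ach} and Corollary~\ref{cor:below} prove \eqref{eq:main1}.

For \eqref{eq:main2}, the function $\psi(t)=(e^{-t}-1+t)/t$ satisfies $t\psi'(t)\ge c\min(t,1/t)$. Hence changing $n\delta$ by $s\in[-1,1]$ changes $P_e^{RC}$ by at least $c|s|\Delta$, in the direction of $s$. Lemma~\ref{lem:ach} therefore gives a lattice with error probability at most $P_e^{RC}(n,\delta+o(1/n))$. This is the direct part.

Conversely, suppose that $P_e(n,\delta)\le\eps$. We must show that $P_e^{RC}(n,\delta-o(1/n))\le\eps$. If $\rho\le2+c_0$, this follows from Lemma~\ref{lem:above}. If $\rho>2+c_0$, then $P_e^{UB}\le(4/(e\mu))^{n/2}\le e^{-n(E_{cr}+c)}$. Either $P_e^{UB}\le\eps$, or Corollary~\ref{cor:below} applies to $\eps$. In both cases $P_e^{UB}(n,\delta-o(1/n))\le\eps$, which suffices because $P_e^{RC}\le P_e^{UB}$.

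Finally, fix $\eps$. Let $Y=n\log\|\bZ\|$, and define $y_\eps$ by $\Pr\{Y>y_\eps\}=\eps$. The upper $\eps$-quantile of $\chi_n^2$ has the classical expansion $n+\sqrt{2n}\,q+\frac23(q^2-1)+o(1)$. Thus
\[
y_\eps=\tfrac n2\log n+\sqrt{n/2}\,q-\tfrac16(q^2+2)+o(1).
\]
The density of $Y$ is $O(n^{-1/2})$ everywhere. Within a bounded distance of $y_\eps$ it equals $(1+o(1))f_n$, where $f_n\asymp n^{-1/2}$. Let $X$ be an independent unit exponential variable, so that $\EE\log X=-\gamma_{\rm E}$. If $\log(\gamma V_n)=s-y_\eps$ with $s$ fixed, dominated convergence gives
\[
P_e^{RC}=\Pr\{Y>y_\eps-s+\log X\}=\eps+f_n\big(s+\gamma_{\rm E}+o(1)\big).
\]
Hence $n\delta_\eps^{RC}(n)=-\log V_n-y_\eps-\gamma_{\rm E}+o(1)$. Substituting $\log V_n=\frac n2\log\frac{2\pi e}n-\frac12\log(\pi n)+o(1)$ proves \eqref{eq:main3}.
\end{IEEEproof}

\section{Summary}

The Poisson formula gives the optimal NLD to within $o(1/n)$, from fixed error probability up to any fixed exponent below $E^*$. Strictly between $E_{cr}$ and $E^*$, the union bound gives it with exponentially small error. We have not obtained a rate for the $o(1/n)$ term at fixed $\eps$, nor a numerical value for $c_0$. The optimal error probability for $\mu\ge2\pi/e$ is not determined here, although Theorem~\ref{thm:UB} still reduces it to minimizing the union bound.

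\appendices

\section{Proof of Lemma~\ref{lem:caps}}\label{app:caps}

We use Delsarte's method, with a truncated harmonic expansion as the minorant. Let $G_l$ and $\tilde G_l$ be the Gegenbauer polynomials of $S^{n-1}$ and $S^{n+1}$, normalized to equal $1$ at $1$. The dimension of the space of harmonics of degree $l$ is $d_l=\frac{2l+n-2}{n-2}\binom{l+n-3}l$, which is log-concave in $l$.

Laplace's formula says that $G_l(x)=\EE(x+i\sqrt{1-x^2}\,\xi)^l$, where $\xi$ is a coordinate on $S^{n-2}$. The quantity in parentheses has modulus at most $1$, and $\|\xi\|_l\le\sqrt{l/(n-1)}$. Hence
\begin{equation}\label{eq:G1}
|G_{l'}(x)|\le\big(|x|+\sqrt{l/(n-1)}\big)^l\qquad(l'\ge l\ge1).
\end{equation}
The recurrence $(l+n-2)G_{l+1}=(2l+n-2)xG_l-lG_{l-1}$ gives, by induction,
\begin{equation}\label{eq:G2}
G_l(x)\ge\tfrac x2\,G_{l-1}(x)>0\qquad(2\sqrt{l/n}\le x\le1).
\end{equation}
Both bounds also hold for $\tilde G_l$.

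Fix two caps and put $\alpha=\ip{e_i}{e_j}$. By the Funk--Hecke and Rodrigues formulas,
\[
\frac{p_{ij}}{p_ip_j}=\sum_{l\ge0}A_lG_l(\alpha),\qquad A_0=1,\qquad A_l=d_l\,m_im_j\,\tilde G_{l-1}(h_i)\tilde G_{l-1}(h_j),
\]
where $m_i=\EE[\Theta_1\mid\Theta_1>h_i]\in[h_i,2h_i]$. Let $l_0=\lfloor a^2/5\rfloor$. By \eqref{eq:G1} and \eqref{eq:G2},
\[
0<A_l\le(10a^2)^l/l!\qquad(l\le l_0).
\]
Parseval's identity gives $\sum_l|A_l|\le(p_ip_j)^{-1/2}\le e^{0.6a^2}$. Put $\alpha_1=0.005$, and assume $\sqrt\beta\le\alpha_1$. Then \eqref{eq:G1} yields
\begin{equation}\label{eq:tail}
\sum_{l>l_0}|A_lG_l(\alpha)|\le e^{0.6a^2}(0.01)^{l_0}\le e^{-0.3a^2}\qquad(|\alpha|\le\alpha_1).
\end{equation}

Let $k=\vartheta a^2+O(1)$ be odd, and put $L(\alpha)=\sum_{l\le k}A_lG_l(\alpha)$. Choose the absolute constant $\vartheta<\alpha_1/20$ so small that $|L|\le(10ea^2/k)^k\le e^{a^2/1000}$. Then choose $\beta$ small in terms of $\vartheta$. We claim that
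\begin{equation}\label{eq:minor}
p_{ij}/(p_ip_j)\ge L(\alpha)-e^{-ca^2}\qquad(-1\le\alpha\le1).
\end{equation}
There are four cases.
\begin{itemize}
\item If $\alpha\ge\alpha_1$, the left side exceeds $e^{a^2/1000}$ by \eqref{eq:cap1}.
\item If $\sqrt\beta\le\alpha\le\alpha_1$, the terms with $k<l\le l_0$ are positive by \eqref{eq:G2}, and \eqref{eq:tail} bounds the rest.
\item If $|\alpha|\le\sqrt\beta$, those terms have total modulus at most $\sum_{l>k}(20\sqrt\beta a^2)^l/l!\le e^{-k}$, and \eqref{eq:tail} applies again.
\item If $\alpha\le-\sqrt\beta$, put $T_l=A_lG_l(|\alpha|)>0$ for $l\le l_0$. By Tur\'an's inequality this sequence is log-concave for $l\ge1$. Also $T_1\ge T_0$, so it is unimodal. If $T_k>T_{k-1}$, then $L(\alpha)=\sum_{l\le k}(-1)^lT_l\le0$, because $k$ is odd. Otherwise $\sum_{k<l\le l_0}(-1)^lT_l\ge0$, unless $T_k=T_{k-1}$, in which case again $L(\alpha)\le0$. By \eqref{eq:G2}, $T_k/T_{k-1}\ge a^2|\alpha|/(10k)$. So $T_k<T_{k-1}$ forces $|\alpha|\le\alpha_1$, and \eqref{eq:tail} applies.
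\end{itemize}

The sum of $p_ip_jL(\ip{e_i}{e_j})$ over all $i,j$, with $L$ formed for each pair, is the squared norm of the projection of the sum of the cap indicators onto degrees at most $k$. It is therefore at least $s^2$. Its diagonal part is at most $e^{a^2/1000}s\max p_i$. Summing \eqref{eq:minor} over $i\ne j$, with weights $p_ip_j$, proves the lemma.

\section{Proof of Lemma~\ref{lem:post}}\label{app:post}

A neighbor at distance $d$ forces $e(x)\ge\frac12Q(d/2)$. Since $E_{cr}>1/8$, all distances are at least $\sqrt n$. By volume comparison, a ball of radius $s$ contains at most $(1+2s/\sqrt n)^n\le e^{2s\sqrt n}$ points.

Put $v_x=x-y$. Then $\nabla\log p_x=v_x-\sum_{x'}p_{x'}v_{x'}$. Points with $\|v_{x'}\|\ge2\|v_x\|+10\sqrt n$ have $p_{x'}\le e^{-3\|v_{x'}\|^2/8}$, and by the counting bound they contribute $O(1)$. Thus
\begin{equation}\label{eq:grad}
\|\nabla\log p_x\|^2\le C(\|v_x\|^2+n).
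\end{equation}

\emph{Step 1: test functions.} Let $\zeta$ equal $1$ on $[0,\frac12]$, equal $0$ on $[\frac34,1]$, and be linear in between. For $0<\omega<\frac14$ put
\[
b_x=\phi_x^{1/2}p_x^{-\omega}\zeta(p_x)^2,\qquad B=\sum_xb_x .
\]
The function $\sqrt{b_xB}$ is locally Lipschitz, and it and its gradient have Gaussian decay. It is supported on $\{p_x\le\frac34\}$, a set of $\phi_x$-measure at most $4e(x)$.

For a periodic function $F$, let $\langle F\rangle$ be its integral over a period divided by the number of points in the period. Thus $\EE_x\int F_x=\langle\sum_xF_x\rangle$. In this appendix, $\mathbf E$ denotes expectation over $(x,y)$ with weight $b_xB/\langle B^2\rangle$, and a bar denotes conditional expectation given $y$. Write
\[
s_x=\nabla\log b_x=\tfrac12v_x+g_x,\qquad G^2=\mathbf E\|g\|^2,\qquad\varrho^2=\mathbf E\|v\|^2.
\]
Since $\nabla\log B=\bar s$, the mean Fisher information of $y$ given $x$ is
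\[
J=\mathbf E\|s+\bar s\|^2=\mathbf E\|s\|^2+3\mathbf E\|\bar s\|^2 .
\]

\emph{Step 2: two estimates of $J+\varrho^2/2$.} The law of $y$ given $x$ has divergence at least $-\log(4e(x))$ from $\phi_x$. Let $J_x$ be its Fisher information and $\varrho_x^2$ its second moment about $x$. By Stam's inequality, the divergence is at most
\[
\tfrac12\varrho_x^2-\tfrac n2+\tfrac n2\log(J_x/n)\le\tfrac12\varrho_x^2+J_x-\tfrac32n+nE_{cr}.
\]
Averaging over $x$ gives $J+\frac12\varrho^2-\frac32n\ge n\eta/4$.

On the other hand, integration by parts gives $\mathbf E\ip v{s+\bar s}=n$. Subtracting $\frac32$ times this identity, we find
\[
J+\tfrac12\varrho^2-\tfrac32n=\mathbf E\big[\|g\|^2-\tfrac12\ip vg+3\|\bar g\|^2+\tfrac32\ip{\bar v}{\bar g}\big]\le4G^2+2G\varrho .
\]
The same identity gives $n\ge\frac12\varrho^2-2G\varrho$, so $\varrho\le\sqrt{2n}+4G$. These inequalities imply $G^2\ge c(\varrho^2+n)$, with $c$ independent of $\omega$.

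\emph{Step 3: the cutoff accounts for $G$.} We have $g_x=\big(-\omega+2p_x\zeta'(p_x)/\zeta(p_x)\big)\nabla\log p_x$. By \eqref{eq:grad},
\[
G^2\le C\omega^2(\varrho^2+n)+C\frac{\langle BW\rangle}{\langle B^2\rangle},\qquad W=\sum_{x:\,1/2<p_x<3/4}\phi_x^{1/2}(\|v_x\|^2+n).
\]
Fix $\omega$ so small that the first term is at most $G^2/2$. Cauchy--Schwarz then gives $n^2\langle B^2\rangle\le C\langle W^2\rangle$. The sum defining $W$ has at most one term, so
\[
\langle W^2\rangle\le\EE_x\int_{\{p_x<3/4\}}\phi_x(\|v_x\|^2+n)^2\le Cn^2\eps .
\]
For the last step, split at $\|v_x\|^2=Kn$. The inner part is bounded using $\EE_xe(x)\le3\eps$. The outer part is below $e^{-n/\eta}$ if $K=K(\eta)$ is large. Hence $\langle B^2\rangle\le C\eps$.

\emph{Step 4: conclusion.} Let $m_x(y)$ count the points $x'\ne x$ with $\phi_{x'}\ge\phi_x$. If $m_x\ge1$, then $p_x\le\frac12$. Among these points and $x$ itself, at most one has posterior above $\frac12$, and all the others have $b_{x'}\ge b_x$. So $m_xb_x\le B$. The left side of \eqref{eq:post} equals $\langle\sum_xm_xb_x^2\rangle\le\langle B^2\rangle\le C\eps$.

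\section{Proof of Lemma~\ref{lem:LP}}\label{app:LP}

The notation of this appendix is local. Put $\lambda=k+1$, and let a hat denote $\cH_\lambda$. We construct a function with controlled signs in dimension $n+2$, and then descend to dimension $n$. Fix $\kappa$ with $2/\pi<\kappa<e^{-2E}$.

\emph{Step 1: a self-dual function.} For a fixed integer $K$ and a small fixed $\epsilon>0$, put $m=\lceil(1+2\epsilon)\lambda\rceil$, $P=(1+\epsilon)\lambda$, and
\[
b(z)=\prod_{j=1}^{2K}\big[\Gamma(jm+z)\Gamma(jm+\lambda-z)\big]^{(-1)^j},\qquad F(z)=\Gamma(z)b(z).
\]
The function $b$ is a polynomial with $b(z)=b(\lambda-z)$. Its $2Km$ zeros are real and at distance of order $\lambda$ from $[-1,P]$. Let $D=-w\,d/dw$. Then $g(w)=b(D)e^{-w}$ has Mellin transform $F$. Since $\cH_\lambda D=(\lambda-D)\cH_\lambda$, we have $\hat g=g$.

For real $y$, the function
\[
\Psi(s)=\log\frac{\Gamma(s)}{|\Gamma(s+iy)|}=\frac12\sum_{j\ge0}\log\Big(1+\frac{y^2}{(s+j)^2}\Big)
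\]
is convex on $s>0$. So $\Phi(s)=\sum_{j=0}^{2K-1}(-1)^j\Psi(s+jm)$ is nonincreasing. For $0<x\le P$ we have $x\le m+\lambda-x$, and hence
\begin{equation}\label{eq:ridge}
\log\frac{F(x)}{|F(x+iy)|}=\Phi(x)-\Phi(m+\lambda-x)+\Psi(x+2Km)\ge\frac\lambda3\log\Big(1+\frac{cy^2}{\lambda^2}\Big).
\end{equation}
In particular $(\log F)''\ge c/\lambda$. Thus $w(x)=\exp(F'(x)/F(x))$ is increasing, and $w(x)\asymp x$ on $[1,P]$. By Stirling's formula,
\[
\frac{w(P)}\lambda\to(1+\epsilon)\prod_{j=1}^{2K}\Big(\frac{j(1+2\epsilon)+1+\epsilon}{j(1+2\epsilon)-\epsilon}\Big)^{(-1)^j}.
\]
At $\epsilon=0$ this is a partial Wallis product, which tends to $2/\pi$. Fix $K$ and $\epsilon$ so that the displayed limit is less than $\kappa$.

Write $M_x(w)=F(x)w^{-x}$. Mellin inversion on the line $\Re z=x$ gives, for any fixed $s_0>0$,
\begin{equation}\label{eq:g}
\begin{aligned}
|g(w)|&\le C\sqrt\lambda\,M_x(w)&&(w>0,\ 0<x\le P),\\
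g(w(x))&\ge c\sqrt\lambda\,M_x(w(x))&&(s_0\lambda\le x\le P).
\end{aligned}
\end{equation}
The first bound is immediate from \eqref{eq:ridge}. In the second, the linear phase vanishes, $(\log F)''\asymp1/\lambda$, and $(\log F)'''=O(\lambda^{-2})$. After the substitution $y=\sqrt\lambda\,y'$, the integrand is asymptotically Gaussian and is dominated using \eqref{eq:ridge}.

The logarithm of $b(x)\kappa^{-x}$ has second derivative of order $-1/\lambda$ on $[-1,\lambda+1]$. Its derivative is $-\log\kappa>0$ at $\lambda/2$, and $\log(w(\lambda)/(\kappa\lambda))+o(1)\le-c$ at $\lambda$. So $b(x)\kappa^{-x}$ attains its maximum $\beta_*$ at a point $x_*\in(\lambda/2,(1-c)\lambda)$. Put $\beta(x)=b(x)\kappa^{-x}/\beta_*$. Then
\begin{equation}\label{eq:beta}
\beta(x)\le e^{-c(x-x_*)^2/\lambda},\qquad\beta(0)=\kappa^\lambda\beta(\lambda)\le\kappa^\lambda,\qquad w(x_*)/\kappa=x_*+O(1).
\end{equation}
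Choose $s_0<1/4$ so that $w(s_0\lambda)\le(\lambda-x_*)/4$.

\emph{Step 2: the signs of the tails.} Put $p=(1+\epsilon/2)\lambda$ and $W=\lambda/\kappa$. Define
\[
g_p(w)=\int_0^1g(sw)s^{p-1}ds,\qquad\text{so that}\qquad\hat g_p(w)=\int_1^\infty g(sw)s^{\lambda-p-1}ds .
\]
Let $\vartheta=F(p)/(WF(p-1))$, which is at most $w(p)/W\le1$, and set
\[
H=g+\lambda^{-1}(\hat g_p-\vartheta\hat g_{p-1}-g_p).
\]
Note that $g_p(w)=M_p(w)-\int_1^\infty g(sw)s^{p-1}ds$. For $0<x\le P$ with $|x-p|\ge2$, \eqref{eq:g} therefore gives
\begin{align*}
H&=g-\lambda^{-1}M_p\,1_{x>p}+O(\lambda^{-1/2}M_x),\\
\hat H&=g+\lambda^{-1}(1-w/W)M_p\,1_{x>p}+O(\lambda^{-1/2}M_x).
\end{align*}
At $w=w(x)$, use these formulas with the same $x$. If $|x-p|<2$, use $p-2$ instead, which changes $M_x(w)$ by a bounded factor. For $w\ge w(P)$, use $x=P$, for which $M_P\le e^{-c\lambda}M_p$. We obtain:
\begin{itemize}
\item $|H|,|\hat H|\le C\sqrt\lambda\,M_x$ for $0<x\le\lambda+1$, and both functions are $O(w^{1-p})$ at infinity;
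\item $H(w(x))\ge c\sqrt\lambda\,M_x(w(x))$ for $s_0\lambda\le x\le\lambda$, and $H<0$ on $[w(P),\infty)$;
\item $\hat H>0$ on $[w(s_0\lambda),W-1]$, and $\hat H<0$ on $[W+1,\infty)$.
\end{itemize}

\emph{Step 3: rescaling.} Put $h(u)=H(\kappa u)/\beta_*$, so that $\hat h(u)=\kappa^{-\lambda}\hat H(u/\kappa)/\beta_*$. For $0<x\le\lambda+1$,
\begin{equation}\label{eq:h}
|h(u)|\le C\sqrt\lambda\,\beta(x)\Gamma(x)u^{-x},\qquad|\hat h(u)|\le C\sqrt\lambda\,\beta(\lambda-x)\Gamma(x)u^{-x}.
\end{equation}
Taking $x=\max(u,\frac12)$ gives, for $0<u\le\lambda+1$,
\begin{equation}\label{eq:h2}
e^u|h(u)|\le C\sqrt{\lambda/u}\,\beta(u),\qquad e^u|\hat h(u)|\le C\sqrt{\lambda/u}\,\beta(\lambda-u).
\end{equation}
By Step 2 and \eqref{eq:beta}, $h>0$ on $[x_*-c\lambda,x_*+c\lambda]$ and $h<0$ on $[k,\infty)$. The points $u=w(x)/\kappa$ with $|x-x_*|\le1$ fill an interval of length at least $c$, on which $e^uh(u)\ge c$. Also $\hat h>0$ on $[(\lambda-x_*)/4,k]$ and $\hat h<0$ on $[k+2,\infty)$.

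\emph{Step 4: descending to dimension $n$.} Put
\[
I(u)=\int_0^ue^sh(s)\,ds,\qquad J(u)=\int_0^ue^s\hat h(s)\,ds .
\]
Let $I^*,J^*$ be their suprema, and let $\bar I,\bar J$ be their means under the Gamma distribution of shape $k$. The function $f_1=e^{-u}I$ satisfies $f_1+f_1'=h$. The standard identities $\cH_{k+1}f_1=-(\cH_kf_1)'$ and $\cH_{k+1}f_1'=-\cH_kf_1$ show that
\[
\cH_kf_1=e^{-u}(\bar I-J).
\]
Fourier inversion at the origin, where $f_1(0)=0$, gives $\bar I=\bar J$.

By Chernoff's bound, the tail of the Gamma distribution beyond $u$, on either side of $k$, is at most $(eu/k)^ke^{-u}$. Use \eqref{eq:h} with $x=k$ on $[0,k]$ and with $x=k+2$ on $[k,\infty)$. This gives
\[
|I(k)-\bar I|\le(e/k)^k\int_0^\infty|h(u)|u^kdu\le C\lambda\beta(\lambda)\le e^{-cn},
\]
and likewise $|J(k)-\bar J|\le C\lambda\kappa^\lambda$.

By \eqref{eq:beta}, \eqref{eq:h2} and the signs of $h$, we have $I(k)\ge c$ and $I^*\le I(k)+e^{-cn}$. Hence $J(k)\ge c$ as well. On $[0,(\lambda-x_*)/4]$ we have $|J|\le e^{-cn}$. After that, $J$ increases up to $k$, changes by at most $C\kappa^\lambda$ on $[k,k+2]$, and then decreases. Therefore
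\[
0\le I^*-\bar I\le e^{-cn},\qquad0\le J^*-\bar J\le C\lambda\kappa^\lambda,\qquad J^*\ge c .
\]
Finally, set
\[
f=e^{-u}\,\frac{I+J^*-\bar J}{J^*+I^*-\bar I},\qquad\text{so that}\qquad\cH_kf=e^{-u}\,\frac{J^*-J}{J^*+I^*-\bar I}.
\]
Then $f\le e^{-u}$, $\cH_kf\ge0$, $\cH_kf(0)\ge1-e^{-cn}$, and $f(0)\le C\lambda\kappa^\lambda\le e^{-nE}$. Both functions are $O(u^{1-p})$ at infinity. This proves the lemma.

\end{document}
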